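# How Many Users Must Wait? Sharp Limits of Sequential Treatment Assignment for Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand response program can be evaluated by treating $k$ of $n$ users and regressing consumption on the treatment and on $p$ covariates. Li and Zhang showed that, for Gaussian covariates and $k$ proportional to $n$, an operator who sees all users in advance obtains precision (inverse variance) of order $n$, even when $p=n-1$. They left the online problem aside. We determine how much of this gain survives when users arrive one at a time and at most $b$ of them, chosen adaptively, may be waiting for a decision. For i.i.d. Gaussian covariates with an intercept, $p<n$ and $k\le n/2$, the best expected precision is within absolute constant factors of $[k(n-p)+\ell^2\log(eb/\ell)]/n$, where $\ell=\min(k,b)$. Thus no online rule beats random assignment by more than a constant factor. When $k$ is proportional to $n$ and $n-p=o(n)$, a larger gain requires $b\gg\sqrt{n(n-p)}$, and precision of order $n$ requires a constant fraction of all users to wait. We find the exact asymptotics above this threshold and, when $k/n\to1/2$, for every $b$.

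## I. INTRODUCTION

An operator of a demand response (DR) program needs to know how much a DR signal changes consumption. Signals are scarce, and consumption depends on many covariates, so the choice of recipients matters. Li and Zhang [1] studied this choice in a linear model with $n$ users, $p$ covariates and $k$ signals. For Gaussian covariates and fixed $k/n$, they showed that random assignment has precision of order $n-p$, while an optimized assignment has precision of order $n$ for every $p<n$.

Their assignment is computed after all covariates are known, and they explicitly set aside the online problem. This restriction matters because their model counts one household at two different times as two users. Whether to signal a household today cannot depend on next month's temperature. Some decisions can be delayed, for instance by enrolling customers in groups, but seldom all of them.

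We therefore give the operator a *waiting list* of capacity $b$. It may hold any users for any length of time. Online assignment is the case $b=1$, and the problem of [1] is the case $b=n$. Batches and lookahead windows are particular ways to use the list. In the Gaussian model of [1], we prove the following.

1. We determine the best expected precision up to absolute constants for all $n,k,p,b$. For fixed $k/n$ it has order $n-p+b^2/n$. In particular, the dimension-free rate of [1] has no online counterpart.
2. When $k/n$ has a limit in $(0,1/2]$ and $b\gg\sqrt{n(n-p)}$, we find the exact leading constant. Keeping the last $b$ users waiting is asymptotically as good as any adaptive use of the list.
3. When $k/n\to1/2$ and $n-p=o(n)$, we find the exact asymptotics for every $b$. At $p=n-1$ and $b/\sqrt n\to\lambda$, the best expected precision tends to approximately $1.386+0.750\lambda+0.159\lambda^2$. Random assignment gives $1/4$.

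The closest earlier work besides [1] is that of Bhat, Farias, Moallemi and Sinha [2]. They proved a linear offline rate for $\pm1$ treatments using a null vector of the covariate matrix, and our constructions reuse that idea. For sequential arrivals they solve a surrogate problem in which the population covariance replaces the sample covariance. This does not bound the true optimum when $p$ is close to $n$.

Sequential rules for least-squares precision go back to Atkinson [3], and Tao and Zhang [4] study covariate-adaptive procedures in growing dimension. Sharp results are also known for online balancing of random vectors [5]–[7], where imbalance is measured in a norm fixed in advance. Here the norm depends on users who have not yet arrived. We know of no earlier sharp bound over all sequential policies with a waiting list for this objective.

Our main tool is a norm on assignments that evolves as users arrive. Each halving of the number of unexplored covariate directions distorts this norm much as a Johnson–Lindenstrauss projection would [8]. The set of assignments still open to the operator shrinks fast enough that the distortions can be summed.

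Section II defines the problem. Section III proves the rate. Sections IV and V give the exact constants, and Section VI concludes. Four lemmas on Gaussian matrices are proved in the Appendix.

## II. PRELIMINARIES AND PROBLEM FORMULATION

User $i$ has covariates $z_i=(g_i,1)\in\mathbb R^p$ and treatment $x_i\in\{0,1\}$. The consumption is $\beta x_i+\gamma^Tz_i$ plus independent noise of unit variance. Put
$$m=p-1,\qquad d=n-p\ge1 .$$
The $g_i\in\mathbb R^m$ are independent standard Gaussian vectors. Let $G$ and $Z$ have rows $g_i^T$ and $z_i^T$. Given $Z$ and $x$, the least-squares estimator of $\beta$ has variance $1/\Pi(x)$, where
$$\Pi(x)=x^TP_{Z^\perp}x$$
and $P_{Z^\perp}$ projects onto $\ker Z^T$. Let $P$ project onto $\ker G^T$, which has dimension $d+1$. For every $u\in\mathbb R^n$,
$$\sqrt{\Pi(u)}=\min_{a\in\mathbb R}|P(u-a\mathbf 1)|\le|Pu|. \tag{1}$$

In round $t$ the operator observes $g_t$ and may then irrevocably fix $x_i$ for any users $i\le t$. These decisions are measurable with respect to $\mathcal F_t$, which is generated by $g_1,\dots,g_t$ and an independent random seed. A **$b$-policy** leaves fewer than $b$ arrived users undecided after each round, and none after round $n$. Define
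$$V=V(n,k,p,b)=\sup\mathbb E\,\Pi(x),$$
where the supremum is over $b$-policies that treat exactly $k$ users. There is no limit on computation. Since $\Pi(\mathbf 1-x)=\Pi(x)$, we take $k\le n/2$ when studying $V$. By Markov's inequality, every such policy has variance at least $\delta/V$ with probability at least $1-\delta$.

We write $|\cdot|$ for Euclidean length or cardinality, $\|X\|_s=(\mathbb E|X|^s)^{1/s}$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The variable $\chi_d$ is distributed as the length of a standard Gaussian vector in $\mathbb R^d$. Constants $c,C>0$ are absolute unless they carry a subscript. We use the union bound in the form
$$\Big\|\max_{u\in\mathcal S}|X_u|\Big\|_r\le|\mathcal S|^{1/s}\max_{u\in\mathcal S}\|X_u\|_s\qquad(s\ge r). \tag{2}$$
We also use four standard facts, in which $\Gamma$ is a $\nu\times N$ standard Gaussian matrix.

- **(F1)** [9] A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2}$, and by at most $C\sqrt s$ in $L^s$. On the unit sphere of $\mathbb R^N$ the latter bound is $C\sqrt{s/N}$. For nonnegative functions, the $L^s$ bounds also hold around the root mean square.
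- **(F2)** [10] If $\nu\le N$, the singular values of $\Gamma$ lie within $\sqrt\nu+y$ of $\sqrt N$ with probability at least $1-2e^{-y^2/2}$.
- **(F3)** [11] If $\nu\le N$ and $v\ne0$ is independent of $\Gamma$, then $|v|^2/(v^T(\Gamma\Gamma^T)^{-1}v)$ has law $\chi^2_{N-\nu+1}$ and is independent of $v$.
- **(F4)** [12] For finite $\mathcal W\subset\mathbb R^N$ and standard Gaussian $\zeta$, we have $\mathbb E\max_{\mathcal W}|\Gamma w|\le\sqrt\nu\max_{\mathcal W}|w|+\mathbb E\max_{\mathcal W}\langle\zeta,w\rangle$.

## III. RATE OF SEQUENTIAL ASSIGNMENT

**Theorem 1.** *In the Gaussian model of Section II, let $1\le p<n$, $1\le k\le n/2$, $1\le b\le n$ and $\ell=\min(k,b)$. Then*
$$c\,\frac{kd+\ell^2\log(eb/\ell)}{n}\ \le\ V\ \le\ C\,\frac{kd+\ell^2\log(eb/\ell)}{n}.$$

The first term is the rate of random assignment. At $b=n$ the second term is the rate attained in [1], and the upper bound is then a routine union bound. The content of the theorem is the case $b\ll n$. For example, if $p=n-1$ and $b=O(\sqrt n)$, no policy makes the variance tend to zero in probability, whatever the budget $k$.

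### A. Upper Bound on the Rate

We prove a slightly stronger statement, which is needed again later.

**Proposition 1.** *For $1\le k\le n$, every $b$-policy that treats at most $k$ users satisfies*
$$\big\||Px|\big\|_4^2\le C\,[kd+\ell^2\log(eb/\ell)]/n .$$

For $0\le t<m$, let $G_t$ consist of the first $t$ rows of $G$, and put $N_t=m-t$. For $u\in\mathbb R^n$, let $w_t(u)$ be the shortest solution of $G_tw=(u_1,\dots,u_t)^T$. Define the norm
$$[u]_t^2=N_t\,|w_t(u)|^2+\sum_{i>t}u_i^2,$$
so that $[u]_0=|u|$.

Let $t<t'<m$ and $B=\{t+1,\dots,t'\}$. The solutions of the first $t$ equations form the set $w_t(u)+\ker G_t$, and $w_t(u)\perp\ker G_t$. Minimizing length subject to the new equations gives
$$|w_{t'}(u)|^2=|w_t(u)|^2+v^TW^{-1}v,\qquad v=u_B-G_Bw_t(u), \tag{3}$$
where $W=G_BP_{\ker G_t}G_B^T$. Given $\mathcal F_t$, the matrix $W$ is the Gram matrix of $|B|$ independent standard Gaussian vectors in dimension $N_t$. It is independent of the action of $G_B$ on the row space of $G_t$.

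The first lemma bounds the growth of the norm on a set fixed at time $t$.

**Lemma 1.** *Let $0\le t<t'<m$, $N_{t'}\ge32$ and $H\ge1$. Let $\mathcal S$ be a nonempty $\mathcal F_t$-measurable set of at most $e^H$ vectors. With $\psi(y)=y^{1/3}+y$,*
$$\Big(\mathbb E_t\max_{u\in\mathcal S}[u]_{t'}^8\Big)^{1/8}\le e^{C\psi(H/N_{t'})}\max_{u\in\mathcal S}[u]_t .$$

Let $A_t$ be the set of users undecided after round $t$, including those who have not arrived. These sets are adapted and decreasing, and
$$|A_t|\le b-1+n-t=N_t+b+d. \tag{4}$$
Let $x^{(t)}$ equal $x$ outside $A_t$ and zero on $A_t$. For integers $s\ge1$ put
$$D_t(s)=\max\{[\mathbf 1_S]_t:\ S\subseteq A_t,\ |S|\le s\}.$$
The next lemma shows that adaptive use of the list inflates these norms by at most a constant factor.

**Lemma 2.** *Let $0\le T<m$, $N=N_T\ge32$ and $b+d\le\Lambda N$. Every $b$-policy that treats at most $k$ users satisfies*
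$$\|D_T(s)\|_8\le C_\Lambda\sqrt s,\qquad \|D_T(1)\|_8\le1+C_\Lambda N^{-1/4},\qquad \big\|[x^{(T)}]_T\big\|_8\le C_\Lambda\sqrt k .$$

*Proof.* The case $T=0$ is trivial. Otherwise choose $0=t_0<\dots<t_J=T$ with $N_{t_j}=2^{J-j}N$ for $j\ge1$ and $m\le2N_{t_1}$. Write $n_j=N_{t_j}$. By (4),
$$|A_{t_j}|\le(1+\Lambda)n_j\le2(1+\Lambda)n_{j+1}.$$

Let $1\le s\le(1+\Lambda)N$. The number of subsets of $A_{t_j}$ of size at most $s$ is at most $e^{H_j}$, where $H_j=s\log\big(2e(1+\Lambda)n_{j+1}/s\big)$. Moreover,
$$\sum_{j<J}\psi(H_j/n_{j+1})\le C_\Lambda\sum_{j<J}(s/n_{j+1})^{1/4}\le C_\Lambda(s/N)^{1/4}.$$
Suppose $\mathcal S_0\supseteq\dots\supseteq\mathcal S_J$ are nonempty sets of binary vectors with at most $s$ ones, where $\mathcal S_j$ is $\mathcal F_{t_j}$-measurable and $|\mathcal S_j|\le e^{H_j}$ for $j<J$. Iterating Lemma 1 gives
$$\Big\|\max_{u\in\mathcal S_J}[u]_T\Big\|_8\le\sqrt s\,\exp\big(C_\Lambda(s/N)^{1/4}\big). \tag{5}$$
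The choice $\mathcal S_j=\{\mathbf 1_S:S\subseteq A_{t_j},|S|\le s\}$ proves the first two claims. Larger values of $s$ add no subsets of $A_T$.

For the third claim, first let $k\le N$. Apply (5) with $s=k$, taking for $\mathcal S_j$ the binary vectors with at most $k$ ones that agree with $x$ outside $A_{t_j}$. The set $\mathcal S_J$ contains $x^{(T)}$, so the claim follows.

Now let $k>N$, and put $a_j=\|[x^{(t_j)}]_{t_j}\|_8$. Let $j_0$ be the last index with $n_{j_0}\ge k$, or $0$ if there is none. Then $a_{j_0}\le C_\Lambda\sqrt k$, by the case just proved or because $x^{(0)}=0$. Also $n_{j_0}\le2k$.

The increment $x^{(t_{j+1})}-x^{(t_j)}$ is the indicator of a subset of $A_{t_j}$. Apply Lemma 1 once to the single vector $x^{(t_j)}$ and once to all such indicators. With the first claim at time $t_j$, this gives
$$a_{j+1}\le\exp\big(Cn_{j+1}^{-1/3}\big)\,a_j+C_\Lambda\sqrt{n_j}.$$
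The exponential factors have bounded product, and $\sum_{j\ge j_0}\sqrt{n_j}\le C\sqrt k$. Hence $a_J\le C_\Lambda\sqrt k$. ∎

It remains to pass from the norm at time $T$ to the final precision.

**Lemma 3.** *Let $0\le T<m$ and $B=\{T+1,\dots,n\}$. There are a linear map $f(u)=O^Tu_B-\Gamma w_T(u)$ into $\mathbb R^{d+1}$ and random variables $\sigma_\pm$ such that*
$$\sigma_-|f(u)|\le|Pu|\le\sigma_+|f(u)|\ \text{ for all }u,\qquad \big\|\sigma_\pm-\sqrt{|B|/n}\big\|_8\le C\sqrt{d/n}. \tag{6}$$
*Given $\mathcal F_T$, the matrix $O$ is uniform among $|B|\times(d+1)$ matrices with orthonormal columns, and $\Gamma$ is an independent standard Gaussian map on the row space of $G_T$. For every nonempty $\mathcal F_T$-measurable set $\mathcal S$ of at most $e^H$ vectors,*
$$\Big(\mathbb E_T\max_{u\in\mathcal S}|f(u)|^8\Big)^{1/8}\le C\sqrt{(d+H)/N_T}\,\max_{u\in\mathcal S}[u]_T. \tag{7}$$

*Proof of Proposition 1.* Put $N=16(b+d)$, $s=\min(k,2N)$ and $H=s\log(2eN/s)$.

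If $N\le m$, take $T=m-N$. Then $|A_T|,|B|\le2N$, and $x=x^{(T)}+\mathbf 1_S$ with $S\subseteq A_T$ and $|S|\le s$. There are at most $e^H$ such sets. Lemma 2 with $\Lambda=1$, Lemma 3 and Hölder's inequality give
$$\big\||Px|\big\|_4\le C\sqrt{\frac Nn}\left(\sqrt{\frac{dk}N}+\sqrt{\frac{(d+H)s}N}\right)\le C\sqrt{\frac{kd+sH}n}.$$

If $N>m$, then $n\le2N$ and $s=k$. By (F1), $\||Pu|\|_r\le C|u|\sqrt{(d+r)/n}$ for each fixed $u$. The same bound then follows from (2), applied to all assignments with $r=H+4$.

Finally, if $b\le d$, then $sH\le2kN\le64kd$. If $b>d$, then $2N\le64b$ and $\ell\le s\le64\ell$, so $sH\le C\ell^2\log(eb/\ell)$. ∎

### B. Achievability of the Rate

Our policies reserve
$$h=\min(k,\lfloor b/2\rfloor)$$
signals for the last $b$ users. This is feasible, because $k\le n/2$ implies $k-h\le n-b$.

*Proof of Theorem 1.* The upper bound follows from (1) and Proposition 1.

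A uniformly random $k$-subset can be drawn before anyone arrives. The covariance of its indicator is $\frac{k(n-k)}{n(n-1)}$ times the projection onto $\mathbf 1^\perp$. Therefore
$$V\ge\frac{k(n-k)d}{n(n-1)}\ge\frac{kd}{2n}.$$
This settles $b=1$, so let $b\ge2$. Then $h\ge\ell/3$.

Treat any fixed $k-h$ of the first $n-b$ users. Among the last $b$ users, form $h$ disjoint groups of size $L=\lfloor b/h\rfloor\ge2$. After round $n$, draw a uniform unit vector $y\in\ker Z^T$. Let $x^+$ complete the assignment by treating the user with the largest $y_i$ in each group, and let $x^-$ use the smallest. The better of the two has precision at least $(y^T(x^+-x^-))^2/4$.

By rotation invariance, $y$ is distributed as the direction of $\zeta-\bar\zeta\mathbf 1$, where $\zeta\in\mathbb R^n$ is standard Gaussian with coordinate average $\bar\zeta$. The length of this vector is independent of its direction and has mean at most $\sqrt n$. The expected range of $L$ independent standard Gaussians is at least $c\sqrt{\log L}$. Hence
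$$\mathbb E\,y^T(x^+-x^-)\ge c\,h\sqrt{(\log L)/n}.$$
Since $\log L\ge c\log(eb/\ell)$, Jensen's inequality gives $V\ge c\,\ell^2\log(eb/\ell)/n$. The larger of the two lower bounds is at least half their sum. ∎

## IV. LONG WAITING LISTS

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I(q)=\varphi(\Phi^{-1}(q))$. This is the largest possible integral of a standard Gaussian over an event of probability $q$. It is concave, vanishes at $0$ and $1$, and has its maximum at $1/2$.

**Theorem 2.** *In the Gaussian model, suppose $k/n\to\rho\in(0,1/2]$ and $b/\sqrt{nd}\to\infty$. With $q=\min(1/2,k/b)$,*
$$V=(1+o(1))\,I(q)^2\,b^2/n .$$

For $\rho=1/2$, the list thus recovers asymptotically the fraction $(b/n)^2$ of the offline precision. Letting a tenth of the users wait recovers one hundredth.

The value is attained by Algorithm 1, which applies the sorting step of [1] to the last $b$ users.

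> **Algorithm 1: Assignment of the last $b$ users.**
> **Input:** $Z$, and a binary vector $u$ with $k-h$ ones that vanishes on the last $b$ users.
> 1. Let $y$ be the direction of $P_{Z^\perp}u$, or any unit vector of $\ker Z^T$ if $P_{Z^\perp}u=0$.
> 2. Let $S$ consist of the $h$ users with the largest $y_i$ among the last $b$.
> 3. Output $x=u+\mathbf 1_S$.

**Lemma 4.** *Suppose $d=o(b)$ and $h/b\to q_0\in(0,1/2]$. Simultaneously for all inputs $u$, Algorithm 1 gives*
$$\sqrt{\Pi(x)}\ge\sqrt{\Pi(u)}+(I(q_0)-o_P(1))\,b/\sqrt n .$$

The matching upper bound holds for all parameter values.

**Proposition 2.** *For every $\delta>0$ there is $C_\delta$ such that every $b$-policy treating at most $k$ users, $1\le k\le n$, satisfies*
$$\Big\|\big(|Px|-I(q)\,b/\sqrt n\big)_+\Big\|_2\le C_\delta\sqrt{kd/n}+\delta b/\sqrt n,\qquad q=\min(1/2,k/b).$$

*Proof.* It suffices to take $\delta<1/4$ and prove the bound with $C\delta$ in the last term. Since $\ell^2\log(eb/\ell)\le kb$, Proposition 1 covers the case where $b/d$ is at most a constant depending on $\delta$. We may therefore take $b/d$ as large as we wish. Below, $o(1)$ refers to $b/d\to\infty$ at fixed $\delta$.

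Put $N=\lceil\delta b\rceil$ and $T=m-N$. Then $32\le N\le m$, and Lemma 2 applies with $\Lambda=2/\delta$. The set $B=\{T+1,\dots,n\}$ has size $(1+o(1))N$. Write
$$x=x^{(T)}+\mathbf 1_S+\mathbf 1_{S'},\qquad S\subseteq U:=A_T\setminus B,\quad S'\subseteq B .$$
By Lemmas 2 and 3, $\||Px^{(T)}|\|_2\le C_\delta\sqrt{kd/n}$. Also $|P\mathbf 1_{S'}|\le\sigma_+\sqrt{|B|}$, whose $L^2$ norm is at most $C\delta b/\sqrt n$.

For the remaining term, $|P\mathbf 1_S|\le\sigma_+X$, where
$$X=\max\{|\Gamma w_T(\mathbf 1_Q)|:\ Q\subseteq U,\ |Q|\le k\}.$$
Condition on $\mathcal F_T$. Since $|U|<b$, each $w_T(\mathbf 1_Q)$ has length at most $D_T(b)/\sqrt N$. For standard Gaussian $\zeta$, each variable $\langle\zeta,w_T(\mathbf 1_{\{i\}})\rangle$ with $i\in U$ is centered Gaussian with standard deviation at most $D_T(1)/\sqrt N$.

Let $\pi_i$ be the conditional probability that $i$ belongs to the set $Q$ maximizing $\langle\zeta,w_T(\mathbf 1_Q)\rangle$. Then $\sum_i\pi_i\le k$, and concavity of $I$ gives
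$$\mathbb E_T\max_Q\langle\zeta,w_T(\mathbf 1_Q)\rangle\le\frac{D_T(1)}{\sqrt N}\sum_{i\in U}I(\pi_i)\le\frac{D_T(1)}{\sqrt N}\,b\,I(q).$$
By (F4), (F1) and Lemma 2,
$$X\le D_T(1)\,b\,I(q)/\sqrt N+X',\qquad \|X'\|_8\le C_\delta\sqrt{db/N}=o(b/\sqrt N).$$
Since $n\in A_T$, we have $D_T(1)\ge1$. Lemma 2 therefore gives $\mathbb E(D_T(1)-1)^8\le\mathbb ED_T(1)^8-1=o(1)$. By (6), $\sigma_+\sqrt{n/N}\to1$ in $L^8$. Thus $\sigma_+X$ exceeds $I(q)b/\sqrt n$ by $o(b/\sqrt n)$ in $L^2$. ∎

*Proof of Theorem 2.* Since $q\ge k/n$, the value $I(q)$ is bounded away from zero. Also $\sqrt{kd/n}=o(b/\sqrt n)$, so Proposition 2 gives the upper bound.

The hypotheses imply $d=o(b)$ and $h/b-q\to0$. Lemma 4, with any fixed input, gives the lower bound along every subsequence on which $q$ converges. This suffices. ∎

## V. THE TRANSITION FROM ONLINE TO OFFLINE ASSIGNMENT

When $b$ is of order $\sqrt{nd}$ or smaller, the early decisions also matter. Put
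$$\kappa=2I(1/2)=\sqrt{2/\pi},\qquad K=\exp\left(\frac{2\kappa\arccos\kappa}{\sqrt{1-\kappa^2}}\right)\approx5.54 .$$

**Theorem 3.** *In the Gaussian model, suppose $k/n\to1/2$ and $d=o(n)$. For every sequence $1\le b\le n$,*
$$V=\frac{1+o(1)}4\ \mathbb E\left(\sqrt K\,\chi_d+\frac{\kappa b}{\sqrt n}\right)^2 .$$

For $b=o(\sqrt{nd})$, the best policy thus improves on random assignment by a factor tending to $K$. For $p=n-1$ and $b/\sqrt n\to\lambda$, the formula becomes
$$V\to\frac K4+\frac{\sqrt K}{\pi}\lambda+\frac{\lambda^2}{2\pi}.$$

Fix $\epsilon\in(0,1/4)$ and an integer $M\ge1$. Put $\theta=\epsilon^{1/M}$, $t_j=m-\lceil\theta^jm\rceil$ and $T=t_M$. For $0\le j<M$, *block $j$* consists of users $t_j+1,\dots,t_{j+1}$. The following policy approaches the optimum as $M\to\infty$ and then $\epsilon\to0$. Its second step adapts the familiar greedy sign rule of vector balancing to the norm $[\cdot]_t$.

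> **Algorithm 2: Assignment with a short waiting list.**
> 1. In block $0$, draw independent fair signs $\eta_i$.
> 2. In block $j\ge1$, set $\eta_i=-\operatorname{sign}(g_i^Tw_{t_j}(\eta))$. Put $\eta_i=0$ for $i>T$.
> 3. Assign each of the first $n-b$ users on arrival, using exactly $k-h$ ones. Take $x_i=(1+\eta_i)/2$ through round $T$, unless the quota of ones or of zeros is exhausted. Fill the remaining quotas in a fixed order.
> 4. Assign the last $b$ users by Algorithm 1.

The next lemma accounts for the intercept, which affects the constant when $d$ is bounded.

**Lemma 5.** *Suppose $d=o(n)$ and $N_T/n\to\epsilon\in(0,1)$. Let $u$ be $\mathcal F_T$-measurable and vanish after coordinate $T$. Put $w=w_T(u)$ and $w'=w_T(\mathbf 1)$, and suppose $|w|=O_P(1)$. Then, on a possibly enlarged probability space,*
$$\sqrt{\Pi(u)}=\sqrt{\epsilon\Big(|w|^2-\frac{\langle w,w'\rangle^2}{1+|w'|^2}\Big)}\ \chi_d+o_P(\sqrt d).$$

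*Proof of Theorem 3.* By Theorem 2 and passage to subsequences, we may assume $b=O(\sqrt{nd})$, so $b=o(n)$. The claimed value then has order $d$, and it suffices to determine $\sqrt V$ up to $o(\sqrt d)$. Write $\xi=2x-\mathbf 1$, so that $\Pi(\xi)=4\Pi(x)$.

Put $F(R)=1+2\kappa\sqrt R+R$, and define the increasing concave function
$$\Psi(R)=\int_0^R\frac{dy}{F(y)}=\log F(R)-\int_0^{\sqrt R}\frac{2\kappa\,dr}{1+2\kappa r+r^2}.$$
The last integral increases to $\log K$. Hence
$$\Psi(R)\ge\log(R/K),\qquad \Psi(R)-\log(R/K)\to0\quad(R\to\infty). \tag{8}$$

*Upper bound.* Take any sequence of $b$-policies. Let $\eta_i=\xi_i$ if $i\le T$ and user $i$ is decided by the end of its own block. Otherwise let $\eta_i=0$. Then $w_{t_j}(\eta)$ is $\mathcal F_{t_j}$-measurable. Put $R_j=|w_{t_j}(\eta)|^2$.

Apply (3) to block $j$, whose length is $L=(1-\theta+o(1))N_{t_j}$. The residual has entries $v_i=\eta_i-\sqrt{R_j}\,\zeta_i$, with independent standard Gaussian $\zeta_i$. Whatever the policy does within the block,
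$$|v|^2\le\sum_i\big(1+\sqrt{R_j}\,|\zeta_i|\big)^2=(1+o_P(1))\,L\,F(R_j).$$
By (F2), the least eigenvalue of $W$ is at least $(1-o_P(1))(\sqrt{N_{t_j}}-\sqrt L)^2$. Concavity gives $\Psi(R_{j+1})-\Psi(R_j)\le(R_{j+1}-R_j)/F(R_j)$. Summing over the blocks,
$$\Psi(R_M)\le\frac{M(1-\theta)}{(1-\sqrt{1-\theta})^2}+o_P(1).$$
The fraction tends to $\log(1/\epsilon)$ as $M\to\infty$. By (8), we can fix $M$ so large that $\epsilon R_M\le K+\epsilon$ with probability tending to one. Lemma 5 then gives
$$\big(\sqrt{\Pi(\eta)}-\sqrt{K+\epsilon}\,\chi_d\big)_+=o_P(\sqrt d). \tag{9}$$

Each coordinate of $\eta$ is known once the corresponding coordinate of $\xi$ is decided. Thus the positive and negative parts of $\eta$, and those of $\xi-\eta$, are outputs of $b$-policies. Proposition 1 gives $\||P\eta|\|_4=O(\sqrt d)$, so the left side of (9) is also $o(\sqrt d)$ in $L^2$.

For large $n$, the vector $\xi-\eta$ has at most $Mb+n-T\le2\epsilon n$ nonzero entries. Apply Proposition 2 to its two parts, using $2I(q)\le\kappa$. This gives
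$$\big\|\big(|P(\xi-\eta)|-\kappa b/\sqrt n\big)_+\big\|_2\le C_\delta\sqrt{\epsilon d}+2\delta b/\sqrt n .$$
Combining the two estimates,
$$2\sqrt V\le\big\|\sqrt{K+\epsilon}\,\chi_d+\kappa b/\sqrt n\big\|_2+C_\delta\sqrt{\epsilon d}+2\delta b/\sqrt n+o(\sqrt d).$$
Divide by $\sqrt d$, and let $n\to\infty$, then $\epsilon\to0$, then $\delta\to0$.

*Lower bound.* Let $\eta$ now come from Algorithm 2. Put $R_j=|w_{t_j}(\eta)|^2$ and $X_j=\langle w_{t_j}(\eta),w_{t_j}(\mathbf 1)\rangle$. Define
$$r_0=0,\qquad r_{j+1}=r_j+\frac{1-\theta}\theta F(r_j).$$
We show by induction that $R_j\to r_j$ and $X_j\to0$ in probability, and that $|w_{t_j}(\mathbf 1)|=O_P(1)$.

Let $v$ and $v'$ be the residuals of $\eta$ and $\mathbf 1$ in (3) for block $j$. Given $\mathcal F_{t_j}$, both are independent of $W$. The law of large numbers gives $|v|^2=LF(r_j)+o_P(L)$ and $|v'|^2=O_P(L)$.

In block $0$ the products $v_iv_i'$ are independent fair signs. In later blocks they are conditionally i.i.d., with variance $O_P(1)$ and mean $(1+\kappa/\sqrt{R_j})X_j$. This mean tends to zero in probability, because $r_j>0$. Thus $v^Tv'=o_P(L)$ in every block.

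By (F3), $a^TW^{-1}a=(1+o_P(1))|a|^2/N_{t_{j+1}}$ for each of $a=v,\ v',\ v\pm v'$. Identity (3) and its polarization complete the induction.

Lemma 5 now gives $\sqrt{\Pi(\eta)}=\sqrt{\epsilon r_M}\,\chi_d+o_P(\sqrt d)$. Since $F(r)\le2(1+r)$, the $r_j$ stay bounded as $M\to\infty$ at fixed $\epsilon$, and their increments are $O(1/M)$. Hence $\Psi(r_M)\to\log(1/\epsilon)$. By (8), $\epsilon r_M\to K$ as $M\to\infty$ and then $\epsilon\to0$.

The signs $\eta_1,\dots,\eta_T$ are independent and fair, and both quotas in step 3 equal $n/2+o(n)$. With probability tending to one, neither is exhausted by round $T$. On that event the input $u$ to Algorithm 1 satisfies $2u-\mathbf 1=\eta+\omega$, where $\omega$ is an $\mathcal F_T$-measurable sign vector supported after coordinate $T$. Set $\omega=0$ off that event. Lemma 3 gives $\||P\omega|\|_2\le C\sqrt{\epsilon d}$.

After passing to a further subsequence, either $d=o(b)$ or $b=O(d)$. In the first case use Lemma 4. In the second case $b/\sqrt n=o(\sqrt d)$, and we run Algorithm 2 with capacity one. In both cases,
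$$2\sqrt{\Pi(x)}+|P\omega|\ge\sqrt{\epsilon r_M}\,\chi_d+\kappa b/\sqrt n-o_P(\sqrt d).$$
The shortfall is at most $\sqrt{\epsilon r_M}\chi_d+\kappa b/\sqrt n$, whose $L^4$ norm is $O(\sqrt d)$. It is therefore $o(\sqrt d)$ in $L^2$. Take $L^2$ norms, divide by $\sqrt d$, and let $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$. ∎

## VI. CONCLUSION

In the Gaussian model, the gain that Li and Zhang obtain over random assignment depends on postponing decisions. With a fixed treated fraction and $n-p=o(n)$, a waiting list of size $O(\sqrt{n(n-p)})$ yields only a constant factor. A longer list yields precision of order $b^2/n$. These limits hold for every use of the list and any amount of computation, and simple policies attain them. We have not determined the leading constant at or below the threshold when $\rho\ne1/2$, and we have not treated non-Gaussian covariates.

## APPENDIX

### A. Proof of Lemma 1

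Condition on $\mathcal F_t$ and fix $u\in\mathcal S$. Put $N'=N_{t'}$ and $r=|w_t(u)|$. The residual in (3) is $u_B-r\zeta$, with $\zeta$ standard Gaussian. By (F3),
$$[u]_{t'}\le\max\Big(1,\frac{\sqrt{N'}}{\chi}\Big)\Big(N'r^2+|u_B-r\zeta|^2+\sum_{i>t'}u_i^2\Big)^{1/2},$$
where $\chi$ has the law of $\chi_{N'+1}$ and the two factors are independent. Let $s$ be an integer with $8\le s\le N'/4$.

The second factor has root mean square $[u]_t$. It is $r$-Lipschitz in $\zeta$, and $r\le[u]_t/\sqrt{N'}$. By (F1), its $L^s$ norm is at most $(1+C\sqrt{s/N'})[u]_t$.

The first factor is at most $1+|\chi-\sqrt{N'}|/\chi$. We have $\|\chi-\sqrt{N'}\|_{2s}\le C\sqrt s$ and
$$\mathbb E\chi^{-2s}=\prod_{i=1}^s(N'+1-2i)^{-1}\le(2/N')^s .$$
By Cauchy–Schwarz, the first factor has $L^s$ norm at most $1+C\sqrt{s/N'}$.

Inequality (2) now bounds the left side of the lemma by $\exp(H/s+C\sqrt{s/N'})\max_{\mathcal S}[u]_t$. Choose $s$ within a constant factor of $\min(H^{2/3}N'^{1/3},N')$. ∎

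### B. Proof of Lemma 3

Let $E$ be the orthogonal complement of $G_B(\ker G_T)$ in $\mathbb R^B$. Given $\mathcal F_T$, it is a uniform subspace of dimension $|B|-N_T=d+1$. It is independent of the action of $G_B$ on the row space of $G_T$. Let the columns of $O$ be a uniform orthonormal basis of $E$, and let $\Gamma$ be the restriction of $O^TG_B$ to that row space. These have the stated joint law.

Let the columns of $Y$ be a uniform orthonormal basis of $\ker G^T$. For $a\in\ker G_T$ we have $0=Y^TGa=Y_B^TG_Ba$. Since $Y_B$ has full column rank almost surely, its column space is $E$. Also,
$$|Pu|=|Y^T(u-Gw_T(u))|=|Y_B^T(u_B-G_Bw_T(u))| .$$
This proves the first part of (6), with $\sigma_\pm$ the extreme singular values of $Y_B$.

Put $\mu=\sqrt{|B|/n}$. For each fixed unit vector $a$, the vector $Ya$ is uniform on the sphere, and $|Y_Ba|$ has root mean square $\mu$. Let $\Delta$ be the maximum of $\big||Y_Ba|-\mu\big|$ over a $1/4$-net of at most $9^{d+1}$ unit vectors. By (F1) and (2), $\|\Delta\|_{16}\le C\sqrt{d/n}$.

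The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence
$$|\sigma_\pm-\mu|\le|\sigma_\pm^2-\mu^2|/\mu\le4\Delta+2\Delta^2/\mu .$$
Since $\mu\ge\sqrt{d/n}$, this completes (6).

Finally, for $\mathcal F_T$-measurable $u$, fact (F1) gives
$$(\mathbb E_T|f(u)|^s)^{1/s}\le C\sqrt{d+s}\,\Big(\frac{|u_B|}{\sqrt{|B|}}+|w_T(u)|\Big)\le C\sqrt{\frac{d+s}{N_T}}\,[u]_T .$$
Apply (2) with $s=H+8$ to obtain (7). ∎

### C. Proof of Lemma 4

The space $\ker Z^T$ is a uniform $d$-dimensional subspace of $\mathbf 1^\perp$. We may represent its unit vectors as the directions of $\Gamma a-\mu(a)\mathbf 1$. Here $\Gamma$ is an $n\times d$ standard Gaussian matrix, $a\in\mathbb R^d$ is a unit vector, and $\mu(a)=\mathbf 1^T\Gamma a/n$. Uniformly in $a$,
$$|\mu(a)|\le|\Gamma^T\mathbf 1|/n=o_P(1),\qquad |\Gamma a-\mu(a)\mathbf 1|\le(1+o_P(1))\sqrt n,$$
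where the second bound uses (F2).

Let $J(a)$ be the sum of the $h$ largest among the last $b$ coordinates of $\Gamma a$. It is a $\sqrt b$-Lipschitz function of those coordinates. By the law of large numbers, its mean is $(I(q_0)+o(1))b$.

Fix $\delta\in(0,1)$ and a $\delta$-net of at most $(3/\delta)^d$ unit vectors. Since $d=o(b)$, fact (F1) shows that $J(a)\ge(I(q_0)-2\delta)b$ on the whole net with probability tending to one. By (F2), the last $b$ rows of $\Gamma$ have operator norm at most $2\sqrt b$ with probability tending to one. On these events, $J(a)\ge(I(q_0)-4\delta)b$ for every unit vector $a$.

Consequently, uniformly over unit vectors $y\in\ker Z^T$, the set chosen in step 2 satisfies $y^T\mathbf 1_S\ge(I(q_0)-o_P(1))b/\sqrt n$. The lemma follows from
$$\sqrt{\Pi(x)}\ge y^Tx=\sqrt{\Pi(u)}+y^T\mathbf 1_S .\qquad ∎$$

### D. Proof of Lemma 5

Use the notation of Lemma 3. By (1) and (6),
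$$\sqrt{\Pi(u)}=(\sqrt\epsilon+o_P(1))\,\operatorname{dist}\big(\Gamma w,\ \mathbb R f(\mathbf 1)\big),\qquad f(\mathbf 1)=O^T\mathbf 1_B-\Gamma w' .$$
The vector $O^T\mathbf 1_B$ is distributed as the first $d+1$ coordinates of a uniform point on the sphere of radius $\sqrt{|B|}$ in $\mathbb R^B$. We may therefore write it as $\tau\zeta$, where $\zeta\in\mathbb R^{d+1}$ is standard Gaussian and independent of $\Gamma$ and $\mathcal F_T$, and $\tau\to1$ in probability.

Given $\mathcal F_T$, the length of $\zeta-\Gamma w'$ has the law of $\sqrt{1+|w'|^2}\,\chi_{d+1}$. Replacing $\tau$ by $1$ thus changes the direction of $f(\mathbf 1)$ by $o_P(1)$. It changes the distance by $o_P(1)|\Gamma w|=o_P(\sqrt d)$.

Given $\mathcal F_T$, the vectors $\Gamma w$ and $\zeta-\Gamma w'$ have i.i.d. jointly Gaussian coordinate pairs. Hence $\Gamma w$ is a multiple of $\zeta-\Gamma w'$ plus an independent Gaussian vector with coordinate variance
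$$\sigma^2=|w|^2-\frac{\langle w,w'\rangle^2}{1+|w'|^2}.$$
Its distance from the line through $\zeta-\Gamma w'$ in $\mathbb R^{d+1}$ is therefore $\sigma\chi_d$. ∎
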